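# On the Distortion of Strategyproof Multi-winner Election Using Extra Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategyproof committee elections in metric spaces, where a voter's cost is her distance to the closest winner. The mechanism knows the candidates' locations, may elect up to $k$ of them, and is compared with the best committee of size $w$, where $2\le w\le k$. We show that no fixed number of extra seats yields bounded distortion, even if voters report their exact locations and the size limit holds only on average. Our bounds are stated for fixed $k$ in terms of $\sigma$, the ratio of the largest to the smallest distance between candidates. First, every mechanism that is strategyproof in expectation has worst-case distortion $\Omega(\sigma^{1/(k-w+1)})$, which is tight when $w=2$ or $k=w$. Second, for strategyproofness in the sense of stochastic dominance, and for universal strategyproofness, the optimal distortion is $\Theta(\sigma^{1/\lfloor (k-1)/(w-1)\rfloor})$ for all $w$ and $k$. The upper bound uses only rankings and holds in every metric space. The lower bounds hold in Euclidean spaces whose dimension depends only on $k$.

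## 1 Introduction

Mechanism design without money asks how much efficiency is lost when agents must be induced to tell the truth. In elections, efficiency is usually measured by the distortion [16, 2], the worst-case ratio of the social cost of the outcome to the optimal one. It depends on whether voters submit a favorite candidate, a ranking, or a location [9]. For a single winner, Random Dictator is strategyproof and has distortion at most 3 with the simplest of these ballots.

Committees behave differently. Auricchio, Ren, Wang and Zhang [1] considered single-candidate ballots and undisclosed candidate locations. They showed that the distortion grows linearly in $\sigma=d_{\max}/d_{\min}$, and that Random Sequential Dictator achieves $1+4\sigma$ for two winners. Their lower bound comes from missing information, so one may hope to remove $\sigma$ by giving the mechanism more resources. Richer ballots, which they ask about, are one such resource. A larger committee is another.

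A simple example shows why extra seats should help. Suppose that most voters are at candidate $a$, a smaller group is at a nearby candidate $b$, and one voter is at a remote candidate $c$. With two seats, the mechanism must weigh $b$ against $c$, and such comparisons invite manipulation. With three seats, it can reserve one seat for nearby candidates and one for remote candidates, and never compare them.

In this paper, we show that this use of extra seats is asymptotically optimal against the best pair of candidates. Under stochastic dominance, its natural extension is optimal against committees of every size. In particular, the dependence on $\sigma$ survives full information and any fixed number of extra seats, although without incentives the optimum could simply be computed.

### 1.1 Our Contribution and Technique Overview

Let $L=\lfloor (k-1)/(w-1)\rfloor$. The table gives the optimal worst-case distortion with $k$ seats and known candidate locations. Hidden constants depend only on $k$.

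| Ballots | Strategyproofness | Lower bound | Upper bound |
|---|---|---|---|
| Locations | In expectation | $\Omega(\sigma^{1/(k-w+1)})$ | $O(\sigma^{1/L})$ |
| Locations or rankings | Stochastic dominance or universal | $\Omega(\sigma^{1/L})$ | $O(\sigma^{1/L})$ |
| Single candidate | In expectation | $\Omega(\sigma)$ | $O(\sigma)$ |

Thus rankings give a polynomial improvement over single-candidate ballots as soon as $k\ge 2w-1$. The first row is tight for $w=2$ and for $k=w$. We do not determine its exponent in the remaining cases.

When $k=w$, one can occupy $w-1$ seats with very large groups and apply single-winner theory [10, 11] to the last seat. This reduction fails once there is a spare seat. A voter observes only her best winner, so her report may rearrange the rest of the committee without violating her own incentive constraints.

Our main tool is a *retention theorem*, which handles any number of seats. Informally, a seat won by a large group cannot be taken away by much smaller groups that like its occupant almost as much as their own favorites. The proof has two ingredients.

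1. We disguise the large group as a diverse random crowd, among which any small group can hide. Adding small groups then cannot noticeably lower the probability of missing a set that contains the crowd's favorite.
2. If the small groups could unseat that favorite, many relabeled copies of them would force many nearly disjoint events, each with noticeable probability. This is impossible.

We then place ever smaller groups at ever larger distances. Low distortion forces the mechanism to serve each new group, and retention forces it to keep serving the old ones, until it runs out of seats.

### 1.2 Related Work

The closest work is [1], from which we take the parameter $\sigma$ and the Random Sequential Dictator mechanism. Its proof of independence of irrelevant candidates uses nearly indifferent voters in a high-dimensional space to isolate the probability of one event. Our probes adapt that idea. The fact that a few agents are hard to detect in a large random population also underlies strategyproofness in the large [3].

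*Facility location.* If facilities may be opened anywhere, Lu et al. [14] give a two-facility mechanism that is strategyproof in expectation and has ratio 4 in every metric space. Ma and Peng [15] go below 4, and constant ratios are known for three facilities on the line [4, 12]. Theorem 1 shows that restricting facilities to candidate locations rules out a constant ratio, even with extra facilities. Candidate locations were studied for one facility in [9] and for two facilities on the line in [17]. Kanellopoulos and Voudouris [13] apply the Gibbard–Satterthwaite theorem to a different model, in which an agent pays her total distance to the facilities she approves.

*Multi-winner setting.* Caragiannis et al. [8] show that rankings alone give unbounded distortion for $w\ge3$. Larger committees have been used to compensate for ordinal information in [5, 6], without incentive constraints. Resource augmentation for truthful mechanisms was studied in [7] for assigning agents to capacitated facilities.

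## 2 Preliminaries

Let $(S,d)$ be a metric space and $M\subset S$ a finite set of at least two candidates, identified with their positions. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest distances between distinct candidates, and let $\sigma=d_{\max}/d_{\min}$.

There are $n$ voters at positions $\mathbf x=(x_1,\dots,x_n)\in S^n$. A committee is a nonempty set $C\subseteq M$. Its social cost is $\mathrm{SC}(\mathbf x,C)=\sum_v d(x_v,C)$, where $d(x,C)=\min_{y\in C}d(x,y)$. We say that $C$ *misses* a set $U$ if $C\cap U=\emptyset$. Fix integers $2\le w\le k$, and let $\mathrm{OPT}_w(\mathbf x)$ be the least social cost of a committee with at most $w$ members.

A mechanism knows $(S,d)$ and $M$. For every $n$, it maps the reported positions to a random committee $C$. It *uses $k$ seats* if $|C|\le k$ always, and it *uses $k$ seats on average* if $\mathbb E|C|\le k$ at every profile. Its *distortion* is the least $\alpha$ such that $\mathbb E[\mathrm{SC}(\mathbf x,C)]\le\alpha\,\mathrm{OPT}_w(\mathbf x)$ for all $n$ and $\mathbf x$. Mechanisms that use only rankings, or only favorite candidates, are special cases.

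A mechanism is

- *strategyproof in expectation* if, whatever the others report, a voter at $x$ minimizes $\mathbb E[d(x,C)]$ by reporting truthfully;
- *SD-strategyproof* (stochastic dominance) if truthful reporting also minimizes $\Pr[d(x,C)>r]$ for every $r$;
- *universally strategyproof* if it is a fixed lottery over deterministic strategyproof mechanisms.

Each notion implies the previous one. We use the following standard fact, known as partial group strategyproofness [14].

**Lemma 1.** *Under a mechanism that is strategyproof in expectation, voters who share a position $x$ cannot lower $\mathbb E[d(x,C)]$ by a joint, possibly random, misreport. Under an SD-strategyproof mechanism, they cannot lower any $\Pr[d(x,C)>r]$.*

*Proof.* Change their reports one at a time. No step lowers the quantity in question. For a random misreport, take the average. ∎

## 3 Distortion With Strategyproofness in Expectation

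In this section, we prove the retention theorem and derive our first lower bound.

**Theorem 1.** *For every $k$ there is $c_k>0$ with the following property. For all $2\le w\le k$ and $\sigma>1$, there is a Euclidean candidate set with ratio $\sigma$ on which every mechanism that is strategyproof in expectation and uses $k$ seats on average has distortion at least*
$$c_k\,\sigma^{1/(k-w+1)}.$$
*The dimension and the number of candidates are bounded by a function of $k$.*

All our lower bounds use the following candidate profile.

**Definition 1 (Layered Candidate Profile).** Let $\rho>1$, and give each candidate $y$ a *level* $\ell(y)\in\{0,\dots,\bar\ell\}$. At least two candidates have level $0$, and at least one has level $\bar\ell$. Take orthonormal vectors $e_y$ for $y\in M$ and $u_0,\dots,u_{\bar\ell-1}$. Put
$$r_l=\rho^l/\sqrt2,\qquad o_l=\sum_{i=l}^{\bar\ell-1}\sqrt{r_{i+1}^2-r_i^2}\;u_i ,$$
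and place candidate $y$ at $o_{\ell(y)}+r_{\ell(y)}e_y$.

Since $d(o_l,o_{l'})^2=|r_l^2-r_{l'}^2|$, distinct candidates satisfy
$$d(y,y')=\rho^{\max\{\ell(y),\ell(y')\}}.$$
Hence $d_{\min}=1$ and $\sigma=\rho^{\bar\ell}$. Moreover, $d(o_l,y)=r_l$ if $\ell(y)\le l$, and $d(o_l,y)>r_l$ otherwise. The next lemma, proved in the appendix, lets us break these ties as we wish.

**Lemma 2.** *Let $\psi:M\to\mathbb R$, and let $\lambda>0$ be small enough.*

*(a) For each $l$, some point $x$ has $d(x,y)=d(o_l,y)+\lambda\psi(y)$ for all $y\in M$.*

*(b) For each $s\in M$, some point $x$ has $d(x,y)=d(s,y)+\lambda\psi(y)$ for all $y\in M\setminus\{s\}$. It can be chosen so that $x\to s$ as $\lambda\to0$.*

**Generations.** Fix an integer $K$ with $2\le K\le k+1$. Set $\omega_1=1/2$ and, for $j=1,\dots,K$,
$$t_j=\left\lceil \frac{4K^2(k+3)}{\omega_j}\right\rceil,\qquad \omega_{j+1}=\frac{\omega_j}{4K\,t_j^{K+2}} .$$
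Let $\varepsilon=\omega_{K+1}$. Note that $\sum_{i\ge j}\omega_i\le2\omega_j$ and $\varepsilon\le\omega_{j+1}\le1/t_j$.

Let $H=K\sum_j t_j$. Split $\{1,\dots,H\}$ into consecutive intervals $J_K,J_{K-1},\dots,J_1$, in this order, with $|J_j|=Kt_j$. Choose nested sets
$$\{1\}=X_0\subset X_1\subset\dots\subset X_H,\qquad |X_h|=t_j|X_{h-1}|\ \text{ for } h\in J_j .$$
Our candidate sets will contain $Y=\{1,\dots,K\}\times X_H$. We call $\{g\}\times X_H$ *generation* $g$, and we write $s_g=(g,1)$. All candidates of one generation will have the same level.

For $j\le g$ and $h\in J_j$, define
$$U_{g,h}=\{s_j\}\cup\bigl(\{j+1,\dots,g\}\times X_h\bigr).$$
For fixed $g$, these sets increase with $h$, starting from $\{s_g\}$. The *penalty* of a committee is
$$\phi_g(C)=\sum_{j=1}^{g}\frac{\omega_j}{|J_j|}\sum_{h\in J_j}\mathbf 1[C\text{ misses }U_{g,h}].$$
We write $\phi_g(y)$ for $\phi_g(\{y\})$. Since the sets are nested, $\phi_g(C)=\min_{y\in C}\phi_g(y)$. Furthermore,
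$$\omega_g\,\mathbf 1[s_g\notin C]\le\phi_g(C)\le\mathbf 1[s_g\notin C].\tag{1}$$

**Types and symmetries.** The *type* of a point is its vector of distances to the candidates. A *symmetry* is a permutation of $M$ that maps each generation to itself and fixes all candidates outside $Y$. Symmetries extend to isometries, so they act on types.

We restrict mechanisms to a finite set $\mathcal T$ of types that is closed under symmetries, choosing one point for each type. A mechanism on $\mathcal T$ is *symmetric* if it is anonymous and commutes with symmetries. We may always assume this. Indeed, apply a uniformly random symmetry $\pi$ and a uniformly random permutation of the voters to the reports, and apply $\pi^{-1}$ to the outcome. This preserves strategyproofness in expectation, SD-strategyproofness, the bound on the expected size, and the bound on the distortion.

**Probes.** Let $\beta=\varepsilon/2$. For $s\in U\subseteq Y$, Lemma 2(a) at $o_{\bar\ell}$ gives a type whose cost for every committee $C$ is
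$$r_{\bar\ell}+\lambda\bigl(\mathbf 1[C\text{ misses }U]+\beta\,\mathbf 1[s\notin C]\bigr).\tag{2}$$
We call it the $(U,s)$-*probe*. A *random $s$-probe* is obtained by drawing $U$ uniformly from the subsets of $Y$ that contain $s$. We assume that $\mathcal T$ contains all probes and the types of all candidates.

Fix $s\in Y$ and the reports of some voters, and call the remaining voters *free*. For a multiset $Q$ of types, let $\mu_Q(U)$ be the probability that $C$ misses $U$ when $|Q|$ free voters report $Q$ and all other free voters report independent random $s$-probes. Put $\eta=\varepsilon(\varepsilon/4)^{2^{|Y|}}$.

**Lemma 3.** *For every $b\ge0$ there is an integer $N^*(b)>b$, depending only on $b$, $k$ and $K$, with the following property. Consider an anonymous mechanism that is strategyproof in expectation, with at least $N^*(b)$ free voters.*

*(a) If $\Pr[s\notin C]\le\eta$ when all free voters report the position of $s$, then $\mu_\emptyset(\{s\})\le\varepsilon$.*

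*(b) If $Q\subseteq Q'$, $|Q'|\le b$ and $s\in U\subseteq Y$, then $\mu_{Q'}(U)\ge\mu_Q(U)-\varepsilon$.*

The idea behind (b) is that a probe could imitate any report that helps $U$, while a few more probes are statistically invisible. The details are in the appendix.

We now form $K$ groups of voters. Define their sizes $N_K,\dots,N_1$ recursively by
$$b_j=t_j^K\,(N_{j+1}+\dots+N_K),\qquad N_j=N^*(b_j),$$
and let $N=\sum_jN_j$. Both $N$ and $\eta$ depend only on $k$ and $K$.

**Theorem 2 (Retention).** *Let $z_1,\dots,z_K\in\mathcal T$, where $z_g$ is fixed by every symmetry that moves only candidates of generations later than $g$. Consider a symmetric mechanism on $\mathcal T$ for these $N$ voters that is strategyproof in expectation and uses $k$ seats on average. Assume the following.*

*(A) For every $g$ and every symmetry $\pi$, whatever the others report, voters who report $\pi z_g$ cannot lower $\mathbb E[\phi_g(\pi^{-1}C)]$ by more than $\varepsilon$ by jointly changing their reports.*

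*(B) For every $j$, if each group $g<j$ reports $z_g$ and all other voters report the position of $s_j$, then $\Pr[s_j\notin C]\le\eta$.*

*Then, when every group $g$ reports $z_g$, we have $\Pr[s_j\notin C]\le 1/(4K)$ for all $j$.*

*Proof.* Fix $j$, and write $s=s_j$ and $t=t_j$. Fix the reports $z_g$ of the groups $g<j$, and let all other voters be free. Lemma 3 applies with $b=b_j$.

We let a permutation $\pi$ of $X_H$ act as the symmetry that sends $(g,i)$ to $(g,\pi i)$ for $g>j$ and fixes all other candidates. It preserves the fixed reports and the law of a random $s$-probe. Therefore
$$\mu_{\pi Q}(\pi U)=\mu_Q(U).\tag{3}$$
For $g>j$, a *$g$-block* consists of $N_g$ copies of a type $\pi z_g$.

**Step 1, withdrawing a block.** Let $Z$ be a $g$-block of type $\pi z_g$, let $|Q+Z|\le b_j$, and let $h\in J_j$. We claim that
$$\mu_Q(\pi U_{g,h})\ge\mu_{Q+Z}(\pi U_{g,h})-t^{-K-1}.\tag{4}$$
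Put $\Delta(h')=\mu_{Q+Z}(\pi U_{g,h'})-\mu_Q(\pi U_{g,h'})$. The voters of $Z$ could report random $s$-probes, so (A) gives
$$\sum_{i=1}^g\frac{\omega_i}{|J_i|}\sum_{h'\in J_i}\Delta(h')\le\varepsilon .$$
For $i\le j$, the sets $\pi U_{g,h'}$ with $h'\in J_i$ contain $s$, so $\Delta(h')\ge-\varepsilon$ by Lemma 3(b). These terms have total weight at most 1. For $i>j$, we have $\Delta(h')\ge-1$, and the total weight is at most $2\omega_{j+1}$. Hence
$$\frac{\omega_j}{Kt}\,\Delta(h)\le2\varepsilon+2\omega_{j+1}\le4\omega_{j+1}.$$
By the definition of $\omega_{j+1}$, this is (4).

**Step 2, eliminating one generation at a time.** We construct multisets $Q_K,Q_{K-1},\dots,Q_j$ and indices $h_K,\dots,h_j\in J_j$ with three properties:

- $Q_g$ consists of at most $t^{K-g}$ $g'$-blocks for each $g'$ with $j<g'\le g$;
- each of these blocks has type $\pi z_{g'}$ for some $\pi$ that fixes every point outside $X_{h_g}$;
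- $h_g\le\min J_j+(K-g)t$.

Let $Q_K$ consist of $N_g$ copies of $z_g$ for each $g>j$, and let $h_K=\min J_j$. Write $\delta_g=\mu_{Q_g}(\{s\})$.

Suppose that $g>j$ and that $Q_g$ has been constructed. For $h=h_g+1,\dots,h_g+t$, consider the sets
$$R_h=\{j+1,\dots,g\}\times(X_h\setminus X_{h-1}).$$
All these indices lie in $J_j$, because $g\ge2$ and $|J_j|=Kt$. The $t$ sets are disjoint and $\mathbb E|C|\le k$. So, under $Q_g$, one of them meets $C$ with probability at most $k/t$. Fix its index $h$. Then
$$\mu_{Q_g}(\{s\}\cup R_h)\ge\delta_g-k/t .$$

Partition $X_h$ into $t$ sets $P_1,\dots,P_t$ of size $|X_{h-1}|$. Let $\pi_i$ be a permutation that maps $X_{h-1}$ onto $P_i$ and fixes every point outside $X_h$. Define
$$Q^*=\sum_{i=1}^t\pi_iQ_g,\qquad U=U_{g,h},\qquad W_i=\pi_i(\{s\}\cup R_h)=U\setminus\bigl(\{j+1,\dots,g\}\times P_i\bigr).$$
The multiset $Q^*$ has at most $t^{K-g+1}\le t^K$ blocks of each generation, so $|Q^*|\le b_j$. By Lemma 3(b) and (3), for every $i$,
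$$\mu_{Q^*}(W_i)\ge\mu_{\pi_iQ_g}(W_i)-\varepsilon\ge\delta_g-k/t-\varepsilon .$$
A committee that misses two different sets $W_i$ misses their union, which is $U$. Thus $\sum_i\mu_{Q^*}(W_i)\le1+t\,\mu_{Q^*}(U)$, and
$$\mu_{Q^*}(U)\ge\delta_g-(k+1)/t-\varepsilon .$$

Every $g$-block of $Q^*$ has type $\pi z_g$ with $\pi$ fixing all points outside $X_h$, so $\pi U_{g,h}=U$. Withdraw these blocks one at a time. Let $Q_{g-1}$ be what remains, and let $h_{g-1}=h$. The three properties are preserved. By (4), the withdrawals lower the probability of missing $U$ by at most $t^K\cdot t^{-K-1}=1/t$. Since $s\in U$ and $\varepsilon\le1/t$,
$$\delta_{g-1}\ge\mu_{Q_{g-1}}(U)\ge\delta_g-(k+3)/t .$$

Finally, $Q_j$ is empty, so $\delta_j\le\varepsilon\le1/t$ by (B) and Lemma 3(a). We conclude that
$$\delta_K\le\frac{(K-1)(k+3)+1}{t}.$$

**Step 3, restoring group $j$.** Consider the profile in which every group $g$ reports $z_g$. If group $j$ switches to random $s$-probes, then $s$ is missed with probability $\delta_K$. By (A) and (1),
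$$\omega_j\Pr[s\notin C]\le\mathbb E[\phi_j(C)]\le\delta_K+\varepsilon\le\frac{K(k+3)}{t}\le\frac{\omega_j}{4K}.\qquad ∎$$

We can now prove the lower bound.

*Proof of Theorem 1.* Let $K=k-w+2$ and $\rho=\sigma^{1/(K-1)}$. The candidates are $Y$ together with $w-1$ *anchors*. The anchors have level $0$, and generation $g$ has level $g-1$. By Lemma 2(a), for a small $\lambda\le1/4$ there are types $z_g$ with
$$d(z_g,y)=d(o_{g-1},y)+\lambda\phi_g(y)\qquad\text{for all }y\in M.$$
The right-hand side is constant on each generation later than $g$, so $z_g$ has the invariance required in Theorem 2. Let $\mathcal T$ consist of the images of these types under symmetries, the probes, and the types of the candidates. Let $\Lambda$ be the largest distance from a type in $\mathcal T$ to a candidate.

Suppose that a mechanism as in the theorem has distortion at most $\alpha=\eta\rho/N$. We may take it to be symmetric on $\mathcal T$. In addition to the $K$ groups, place $N_0$ voters at each anchor and keep their reports fixed.

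For any reports from $\mathcal T$ of the other $N$ voters, the committee of all anchors costs at most $N\Lambda$. A committee that omits an anchor costs at least $N_0$. So each anchor is omitted with probability at most $\alpha N\Lambda/N_0$. Choose $N_0$ so that this is at most $\min\{\lambda\varepsilon/\Lambda,\,1/(4w)\}$.

We verify (A). Fix an anchor $a$. If $a\in C$, then $\phi_g$ attains its minimum over $C$ at a candidate of level at most $g-1$. Hence every committee satisfies
$$r_{g-1}+\lambda\phi_g(C)\le d(z_g,C)\le r_{g-1}+\lambda\phi_g(C)+\Lambda\,\mathbf 1[a\notin C].$$
The last term has expectation at most $\lambda\varepsilon$ at every profile. The same inequalities hold for $\pi z_g$ and $\phi_g(\pi^{-1}C)$. Lemma 1 now gives (A).

We verify (B). In the profile for $j$, a voter of group $g<j$ is within $r_{g-1}+\lambda\le\rho^{j-2}$ of $a$. The anchors together with $s_j$ therefore cost at most $N\rho^{j-2}$. Omitting $s_j$ costs a voter located there at least $\rho^{j-1}$. Thus $\Pr[s_j\notin C]\le\alpha N/\rho=\eta$.

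By Theorem 2, at some profile
$$\mathbb E|C|\ge(w-1)-\tfrac14+K-\tfrac14=k+\tfrac12,$$
a contradiction. So the distortion exceeds $(\eta/N)\rho$. Take $c_k$ to be the least value of $\eta/N$ over $2\le K\le k+1$. ∎

## 4 Distortion With SD-Strategyproofness

In this section, we determine the optimal distortion of SD-strategyproof mechanisms for all $w$ and $k$. Recall that $L=\lfloor(k-1)/(w-1)\rfloor$.

We begin with the lower bound. Under stochastic dominance, even slight preferences impose exact constraints. Voters can therefore stand next to their favorites, and each level can claim $w-1$ seats.

**Theorem 3.** *For every $k$ there is $c'_k>0$ with the following property. For all $2\le w\le k$ and $\sigma>1$, there is a Euclidean candidate set with ratio $\sigma$ on which every SD-strategyproof mechanism that uses $k$ seats on average has distortion at least $c'_k\,\sigma^{1/L}$. The dimension and the numbers of candidates and voters are bounded by a function of $k$.*

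*Proof.* Let $K=k+1$, $M=Y$ and $\rho=\sigma^{1/L}$. Give generation 1 the level $\ell_1=0$, and give generation $g\ge2$ the level $\ell_g=\lfloor(g-2)/(w-1)\rfloor$. The highest level is $L$. By Lemma 2(b), for a small $\lambda$ there are types $z_g$ with
$$d(z_g,s_g)\le\frac1{2\rho},\qquad d(z_g,y)=d(s_g,y)+\lambda\phi_g(y)\quad\text{for }y\ne s_g .$$
These types have the invariance required in Theorem 2. Define $\mathcal T$ as before. Suppose that an SD-strategyproof mechanism with $k$ seats on average has distortion at most $\alpha=\eta\rho/(2N)$. Again we may take it to be symmetric on $\mathcal T$.

Every member of $U_{g,h}\setminus\{s_g\}$ is at distance $\rho^{\ell_g}$ from $s_g$, and no candidate other than $s_g$ is closer to $s_g$. Also, $\phi_g$ is strictly smaller inside $U_{g,h}$ than outside it. Hence $U_{g,h}$ is exactly the set of candidates within some radius of $z_g$. By Lemma 1, voters of type $z_g$ cannot lower the probability of missing any of these sets. The same holds for the types $\pi z_g$, which gives (A).

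For (B), fix $j$ and let $l=\ell_j$. The committee
$$\{s_1\}\cup\{s_g:2\le g\le j,\ \ell_g=l\}$$
has at most $w$ members and contains $s_j$. A voter of group $g<j$ is within $1/(2\rho)$ of $s_g$. Either $s_g$ is in this committee, or it is within $\rho^{l-1}$ of $s_1$. So the committee costs at most $2N\rho^{l-1}$. Omitting $s_j$ costs at least $\rho^l$, and thus $\Pr[s_j\notin C]\le2\alpha N/\rho=\eta$.

Theorem 2 gives a profile with $\mathbb E|C|\ge K-1/4>k$, a contradiction. Take $c'_k=\eta/(2N)$. ∎

We now match this bound. We run Random Sequential Dictator once for each distance scale, and force the winners of each run after the first to be far apart. Let $\rho=\max\{2,\sigma^{1/L}\}$ and $\tau_l=\rho^l d_{\min}$.

**Mechanism 1 (Layered Random Sequential Dictator).** Draw one uniformly random order of the voters. For each $l=0,\dots,L-1$, start from $S_l=\emptyset$ and scan the voters in this order, stopping if $|S_l|$ reaches $w$. The *menu* of the current voter is $M$ if $l=0$ or $S_l=\emptyset$. Otherwise it is
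$$S_l\cup\{y\in M:\ d(y,S_l)\ge3^{|S_l|}\tau_l\}.$$
Add her highest-ranked candidate on the menu to $S_l$, if it is not already there. Output $C=\bigcup_lS_l$.

**Theorem 4.** *In every metric space, Mechanism 1 is universally strategyproof, uses $k$ seats, and needs only the voters' rankings and the distances between candidates. Its distortion is at most*
$$1+4(w+1)3^w\max\{2,\sigma^{1/L}\}.$$

For the analysis, fix an optimal committee $C^*$ with at most $w$ members. Assign each voter $v$ to a closest member $c_v\in C^*$, and put $d_v=d(x_v,c_v)$. For $c\in C^*$, let
$$G_{l,c}=\{v:\ c_v=c,\ d_v<\tau_l/2\}.$$
The following lemma rests on the triangle inequality and is proved in the appendix.

**Lemma 4.** *At most one voter of $G_{l,c}$ enlarges $S_l$. If scan $l$ reaches a voter of $G_{l,c}$, then at the end $d(c,S_l)\le3^w\tau_l$, and $c\in S_0$ in the case $l=0$.*

*Proof of Theorem 4.* All sets $S_l$ contain the first voter's favorite, so $|C|\le1+L(w-1)\le k$.

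Fix the order and a scan $l$. A voter's report affects neither whether she is reached nor the menu she is offered. If she is not reached, she has no influence on $S_l$. If she is reached, the final set $S_l$ lies in her menu whatever she reports, because menus only shrink. Truthful reporting puts her best candidate on that menu into $S_l$. So it minimizes $d(x_v,S_l)$ for all $l$ simultaneously, and hence it minimizes $d(x_v,C)$.

For the distortion, let $n_l$ be the number of voters with $d_v\ge\tau_l/2$. Call a voter *$l$-served* if she belongs to a set $G_{l,c}$ of which scan $l$ reaches some member.

Suppose that no member of a nonempty set $G_{l,c}$ is reached. Then $S_l$ was enlarged $w$ times. By Lemma 4, at most $w-1$ of these enlargements came from the other sets $G_{l,c'}$. So one of the $n_l$ remaining voters precedes all of $G_{l,c}$, which has probability $n_l/(n_l+|G_{l,c}|)$. Each $c$ therefore contributes at most $n_l$ unserved voters in expectation. In total, the expected number of voters who are not $l$-served is at most $(w+1)n_l$.

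Next, every voter satisfies
$$d(c_v,C)\le3^w\sum_{l=0}^{L-1}\tau_{l+1}\,\mathbf 1[v\text{ is not }l\text{-served}].$$
If she is $0$-served, the left-hand side is zero. Otherwise, let $l\ge1$ be the first index at which she is served, or $l=L$ if there is none. She is not $(l-1)$-served, and $d(c_v,C)\le3^w\tau_l$ by Lemma 4 or by $d_{\max}\le\tau_L$.

Finally, since $\rho\ge2$,
$$\sum_{l=0}^{L-1}\tau_{l+1}n_l\le\rho\sum_v\ \sum_{l\ge0:\ \tau_l\le2d_v}\tau_l\le4\rho\sum_vd_v=4\rho\,\mathrm{OPT}_w .$$
Summing $d(x_v,C)\le d_v+d(c_v,C)$ over the voters and taking expectations proves the bound. ∎

**Corollary 1.** *For fixed $k$, the optimal worst-case distortion of SD-strategyproof mechanisms with $k$ seats is $\Theta(\sigma^{1/L})$, and the same holds for universally strategyproof mechanisms. For $w=2$, the optimal worst-case distortion under strategyproofness in expectation is $\Theta(\sigma^{1/(k-1)})$.*

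Scan $0$ alone uses only favorite candidates. The proof of Theorem 4 with $L=1$ shows that it has distortion $O(\sigma)$ for fixed $w$. We finish by showing that extra seats cannot improve this order under single-candidate ballots.

**Proposition 1.** *For every $\sigma>1$, there is a Euclidean candidate set with ratio $\sigma$ on which the following holds. Every mechanism with single-candidate ballots that is strategyproof in expectation and uses $k$ seats on average has distortion at least $\sigma/(4k)$.*

*Proof.* Use Definition 1 with $\rho=\sigma$, candidates $y_1,\dots,y_{2k}$ at level 0, and candidates $y'_1,\dots,y'_{2k}$ at level 1. There are $2k$ voters, and voter $i$ votes for $y_i$. Since $\mathbb E|C|\le k$, some pair $U=\{y_i,y'_i\}$ is missed with probability at least $1/2$.

By Lemma 2(a), voter $i$ may have the cost (2) with $s=y_i$ and with $\beta>0$ arbitrarily small. Her truthful vote is then $y_i$. Letting $\beta\to0$, strategyproofness implies that $U$ is still missed with probability at least $1/2$ when she votes for $y'_i$.

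Now place voter $i$ at $y'_i$, and every other voter $i'$ at $y_{i'}$. The expected social cost is at least $\sigma/2$, whereas $\mathrm{OPT}_w\le 2k$. ∎

## 5 Conclusion and Future Work

We studied how much a strategyproof election gains from extra seats. In the worst case, incentives alone force a polynomial dependence on $\sigma$ for every fixed number of seats. A sequential dictatorship run at several scales attains the optimal exponent under stochastic dominance, and also in expectation when $w=2$ or $k=w$.

Several questions remain. First, for strategyproofness in expectation with $3\le w<k$, the exponent lies between $1/(k-w+1)$ and $1/L$. Second, Theorem 4 gives distortion independent of $\sigma$ with $O(w\log\sigma)$ seats. Our constants $c_k$ and $c'_k$ are far too small to show that logarithmically many seats are necessary. Third, our constructions need high dimension, and the trade-off may be different on the line or in the plane.

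# APPENDIX

## A Missing proofs in Section 3

*Proof of Lemma 2.* For (a), consider the map
$$\xi\in\mathbb R^M\ \longmapsto\ \Bigl(d\bigl(o_l+\textstyle\sum_{y'}\xi_{y'}e_{y'},\,y\bigr)\Bigr)_{y\in M}.$$
It is smooth near $0$. Its Jacobian at $0$ has entries $\langle o_l-y,e_{y'}\rangle/d(o_l,y)$. These vanish for $y'\ne y$ and equal $-r_{\ell(y)}/d(o_l,y)\ne0$ for $y'=y$. The inverse function theorem gives the claim.

For (b), replace $o_l$ by $s$, and let $y$ and $y'$ range over $M\setminus\{s\}$. The Jacobian is again diagonal and invertible. ∎

*Proof of Lemma 3.* (a) Fix a realization of the probes, and start with all free voters reporting $s$. For each probe type in turn, switch all voters assigned to it from $s$ to that type. Let $p$ and $p'$ be the probabilities of missing $s$ before and after one switch. Lemma 1, applied to the cost (2), gives $\beta p'\le(1+\beta)p$. Hence $p'\le(4/\varepsilon)p$. There are at most $2^{|Y|}$ switches, so the final probability is at most $\eta(4/\varepsilon)^{2^{|Y|}}=\varepsilon$. Averaging over the realizations proves (a).

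(b) Let $r=|Q'|-|Q|$, and let $Q''$ consist of $Q$ and $r$ copies of the $(U,s)$-probe. These $r$ probes could report $Q'-Q$ instead. By Lemma 1 and (2),
$$\mu_{Q''}(U)\le\mu_{Q'}(U)+\beta .$$
It remains to show that $\mu_Q(U)\le\mu_{Q''}(U)+\beta$.

Let $\nu$ be the number of free voters outside $Q$, and let $q=2^{1-|Y|}$ be the probability of each $s$-probe. By anonymity, only the multiset of the reports of these $\nu$ voters matters. Under $Q$, it consists of $\nu$ random probes. Under $Q''$, it consists of $\nu-r$ random probes and $r$ copies of the $(U,s)$-probe. Comparing the multinomial probabilities, the second law has density
$$q^{-r}\binom Br\Big/\binom\nu r$$
with respect to the first, where $B$ counts the $(U,s)$-probes. Under the first law, $B$ is binomial with parameters $\nu$ and $q$.

The density is at most $q^{-b}$, and it tends to 1 in probability as $\nu\to\infty$. So the total variation distance between the two laws tends to 0 for each $r\le b$. Choose $N^*(b)>b$ so that this distance is at most $\beta$ whenever $r\le b$ and $\nu\ge N^*(b)-b$. Since $2\beta=\varepsilon$, this proves (b). ∎

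## B Missing proofs in Section 4

*Proof of Lemma 4.* For $l=0$, every voter of $G_{0,c}$ is at distance less than $d_{\min}/2$ from $c$. So $c$ is her unique favorite, and both claims follow.

Let $l\ge1$ and $\tau=\tau_l$. Suppose that $v\in G_{l,c}$ is reached when $|S_l|=i\le w-1$, and put $T=3^i\tau$. Let $y$ be her choice.

- If $c$ is on her menu, which is always so for $i=0$, then $d(x_v,y)<\tau/2$. Hence $d(c,y)<\tau$.
- Otherwise $d(c,S_l)<T$, so $d(x_v,y)\le d(x_v,S_l)<T+\tau/2$. Hence $d(c,y)<T+\tau$.

In both cases $d(c,y)<T+\tau\le3^w\tau$, which proves the distance bound.

Now suppose that $v$ enlarges $S_l$. From then on, every menu candidate outside the current set $S_l$ is at distance at least $3T$ from that set. Let a later voter $v'\in G_{l,c}$ choose $y'$. Since $S_l$ is on her menu and contains $y$,
$$d(y',S_l)\le2\,d(x_{v'},S_l)<2\,d(c,y)+\tau .$$
For $i=0$, this is less than $3\tau=3T$. For $i\ge1$, it is less than $2T+3\tau\le3T$. Thus $y'\in S_l$, and $v'$ does not enlarge $S_l$. ∎
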